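# Sharp Bounds on the Backlog Saved by the Fully Separable Quadratic Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully separable quadratic policy and the max-weight policy are compared in a two-hop wireless network when both see the same events and channels. When rates come from a finite set, their queue vectors are shown to stay within a constant of each other on every sample path. The constant is independent of time, load, and the trade-off parameter $V$. For $N$ devices and a fixed rate bound, the largest possible saving in total backlog is $\Theta(N^2)$ with orthogonal channels, and $N^{\Theta(N)}$ with interference and integer rates. With a curved rate region, the saving can grow linearly in $V$, even for two devices. The comparison technique also proves a conjecture of Sharifnassab, Tsitsiklis, and Golestani on perturbed subgradient flows. Finally, it shows that both policies solve every feasible box-constrained linear program exactly at a finite $V$, with time averages converging at rate $O(1/t)$.

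## I. Introduction

This paper investigates how much backlog can be saved by keeping the quadratic terms of a drift-plus-penalty expression. The max-weight policy [2], [3] discards these terms. Supittayapornpong and Neely [1] retain a separable part of them in a network that maximizes quality of information. Their analysis gives the same $[O(1/V),O(V)]$ quality–backlog trade-off for both policies. Their simulations show a saving that looks constant in $V$, and they remark that it grows with the number of queues. We ask whether the saving must be bounded, and how fast it can grow.

Separate upper bounds for the two policies cannot answer this. In a single-hop model, Liu, Tan, and Xu [4] give a two-queue example in which full drift minimization beats max-weight over a finite horizon, by an amount that grows with the service rates. Exponential max-weight backlog under adversarial channels is shown in [5]. Attraction to a unique Lagrange multiplier [6] locates steady-state queues under statistical assumptions. None of these bounds the distance between two policies on a common sample path.

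The closest results are those of Sharifnassab, Tsitsiklis, and Golestani [7], [8]. For a fixed action set, they bound the distance between a perturbed trajectory and an unperturbed fluid trajectory. They conjecture that two *perturbed* trajectories are close whenever their perturbations are close [7, Sec. V-C]. This property is called bounded sensitivity in the strong sense in [9]. We need a statement of this kind, with time-varying action sets as well. The key observation is that the *difference* of the two queue vectors evolves like the weight vector of a perceptron, which stays bounded by the cycling theorem [10].

Our contributions are threefold. (i) We prove a sample-path comparison theorem for approximate max-weight policies, together with the conjecture of [7]. (ii) We bound the saving as in the table below, where $\rho$ bounds the total rate into or out of a queue. (iii) We remove the $O(1/V)$ error from the linear programming guarantee of [1].

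| Rate sets | Bound for every sample path and $V$ | Saving in an example |
|---|---|---|
| Orthogonal | $9\rho N(3N+1)$ | $\frac38(\rho-2)N^2-O(N\rho\log\rho)$ |
| Integer, with interference | $(11\rho\sqrt N)^{3N+3}$ | $N^{(1/4-o(1))N}$, with $\rho=3$ |
| Curved | None independent of $V$ | $\frac34V-37$, with $N=2$ |

Sec. II gives the model. Sec. III derives the comparison theorem, and Sec. IV applies it to the network. Sec. V constructs the examples. Sec. VI treats linear programs, and Sec. VII concludes.

## II. System Model

### A. Queues and Links

The network is that of [1]. Device $n\in\{1,\dots,N\}$ has an input queue $K_n$, an uplink queue $Q_n$, and a relay queue $J_n$, all initially empty. An action in slot $t$ consists of:

- a format for each device, with data length $d_n$ and reward $r_n$, where the blank format $(0,0)$ is always available;
- internal transfers $s_n^{(q)}\in\{0,\dots,s_n^{(q)\max}\}$ and $s_n^{(j)}\in\{0,\dots,s_n^{(j)\max}\}$;
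- uplink rates $(u_n)\in\mathcal U(t)$ and relay rates $(a_{nm})\in\mathcal A(t)$.

The sets $\mathcal U(t)$ and $\mathcal A(t)$ are compact. We assume that any link can be idled, so setting a component of a feasible vector to zero keeps it feasible.

Actual amounts are marked by a tilde. They lie between zero and the offered amounts and satisfy

$$\tilde s_n^{(q)}+\tilde s_n^{(j)}=\min[K_n,\,s_n^{(q)}+s_n^{(j)}],\qquad \tilde u_n=\min[Q_n+\tilde s_n^{(q)},\,u_n],$$

$$\textstyle\sum_m\tilde a_{nm}=\min[J_n+\tilde s_n^{(j)},\,\sum_m a_{nm}].$$

With all right-hand sides evaluated in slot $t$, the dynamics are

$$
\begin{aligned}
K_n(t+1)&=K_n-\tilde s_n^{(q)}-\tilde s_n^{(j)}+d_n,\\
J_n(t+1)&=J_n+\tilde s_n^{(j)}-\textstyle\sum_m\tilde a_{nm},\\
Q_n(t+1)&=Q_n+\tilde s_n^{(q)}-\tilde u_n+\textstyle\sum_m\tilde a_{mn}.
\end{aligned}
$$

A *sample path* is an arbitrary sequence of format options and sets $\mathcal U(t),\mathcal A(t)$.

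Let $\Theta(t)\in\mathbb R^D$, with $D=3N$, be the vector of all queues. View every admission, transfer, and transmission as a *link* $\ell$, with offered rate $\mu_\ell$ and actual rate $\tilde\mu_\ell$. The outside of the network is a node $0$, with $\Theta_0=0$. A link from $i$ to $j$ has weight $w_\ell=\Theta_i-\Theta_j$ and direction $g_\ell=e_j-e_i$, where $e_1,\dots,e_D$ are the unit vectors and $e_0=0$. Then

$$\Theta(t+1)=\Theta(t)+\textstyle\sum_\ell\tilde\mu_\ell g_\ell .$$

Let $\rho\ge1$ bound both the total offered rate into a queue and the total offered rate out of a queue. Call a link *short* if $\tilde\mu_\ell<\mu_\ell$. Admission links are never short. A short link leaves a queue holding less than $\rho$, so

$$w_\ell<\rho\quad\text{for every short link.}\tag{1}$$

### B. The Two Policies

The max-weight policy maximizes

$$F=\textstyle\sum_\ell w_\ell\mu_\ell+V\sum_n r_n.\tag{2}$$

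Expanding the squares in [1, Definition 3] shows that the quadratic policy maximizes

$$F-\tfrac12\textstyle\sum_\ell\|g_\ell\|^2\mu_\ell^2.\tag{3}$$

As in [3], a policy is a *$C$-additive approximation* if it always comes within $C$ of the maximum of $F$. Grouping the subtracted term in (3) by queues bounds it by $D\rho^2$. Thus the quadratic policy is a $D\rho^2$-additive approximation.

**Definition 1.** The *saving* $G(t)$ is the total backlog under max-weight minus the total backlog under the quadratic policy, for the same sample path and the same $V$.

## III. A Comparison Theorem

### A. A Lyapunov Function for the Difference

The following lemma is a Lyapunov form of the perceptron cycling theorem [10], for which explicit bounds were given in [11]. The function is of the type used for normal reflection in polyhedra [12], [13].

**Lemma 1.** Let $\mathcal P\subset\mathbb R^D$ be a finite set of vectors with norms at most $M$, where $M\ge1$. There is a constant $\kappa$ such that, for every $B>0$, some convex function $\Phi$ satisfies:

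(a) $\|x\|^2\le\Phi(x)\le\|x\|^2+\kappa^2B^2$ for all $x$.

(b) At every $x$, there is a subgradient $\zeta$ of $\Phi$ with $\langle\zeta,a\rangle\le0$ for all $a\in\mathcal P$ such that $\langle x,a\rangle\le B$.

If $\mathcal P\subset\mathbb Z^D$, one can take $\kappa=(3M)^D$.

*Proof:* Let $E$ range over the finitely many subspaces spanned by subsets of $\mathcal P$. For $a\in\mathcal P\setminus E$, write $E^+=E+\mathbb Ra$. Choose numbers $h_E\ge0$, with $h_{\{0\}}=0$, such that for all such $E$ and $a$,

$$\operatorname{dist}(a,E)^2\,(h_{E^+}^2-h_E^2)>(B+Mh_E)^2.\tag{4}$$

This can be done for $B=1$ by induction on $\dim E$, and then for every $B$ by scaling. Define

$$\Phi(x)=\max_E\{\operatorname{dist}(x,E)^2+h_E^2\}.$$

Then $\Phi$ is convex, and (a) holds with $\kappa=\max_Eh_E/B$.

Let $E$ attain the maximum at $x$. Write $x=p+\nu$, with $p\in E$ and $\nu\perp E$. Then $\zeta=2\nu$ is a subgradient. Comparing $E$ with $\{0\}$ gives $\|p\|\le h_E$.

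Suppose $a\in\mathcal P$ has $\langle\nu,a\rangle>0$. Then $a\notin E$, and

$$\operatorname{dist}(x,E^+)^2=\|\nu\|^2-\frac{\langle\nu,a\rangle^2}{\operatorname{dist}(a,E)^2}.$$

Comparing $E$ with $E^+$ and using (4) gives $\langle\nu,a\rangle>B+Mh_E$. Hence $\langle x,a\rangle\ge\langle\nu,a\rangle-M\|p\|>B$. This proves (b).

For integer vectors, let $\delta_E$ be the covolume of the lattice $E\cap\mathbb Z^D$ in $E$, with $\delta_{\{0\}}=1$. Its square is an integer Gram determinant, so $\delta_E\ge1$. Adding $a$ to a basis of this lattice generates a sublattice of $E^+\cap\mathbb Z^D$, so

$$\delta_{E^+}\le\delta_E\operatorname{dist}(a,E)\le M\delta_E .$$

For $E\ne\{0\}$, set $h_E=B(3M)^{\dim E}/\delta_E$. Then $B\le h_E\le B(3M)^D$ and $\operatorname{dist}(a,E)\,h_{E^+}\ge3Mh_E$. The left side of (4) is therefore at least $8M^2h_E^2$, while the right side is at most $4M^2h_E^2$. For $E=\{0\}$, the left side is at least $9M^2B^2>B^2$. ∎

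### B. Approximate Max-Weight Runs

Fix a finite set $\mathcal G\subset\mathbb R^D$ of diameter at most $M$, where $M\ge1$. Let $\kappa$ be the constant of Lemma 1 for $\mathcal P=\mathcal G-\mathcal G$. In slot $t$, a *menu* consists of a nonempty set $\mathcal G_t\subseteq\mathcal G$ and arbitrary real payoffs $p_t(g)$. Call $g\in\mathcal G_t$ *$C$-good at $\theta$* if it maximizes $p_t(g)-\langle\theta,g\rangle$ over $\mathcal G_t$ to within $C$.

**Definition 2.** A sequence $\Theta(t)$ is a *$C$-run with input $I(t)$* if, for every $t$, the vector $\Theta(t+1)-\Theta(t)-I(t)$ is a convex combination of vectors that are $C$-good at $\Theta(t)$.

**Theorem 1.** Let $\Theta$ and $\Theta'$ be $C$-runs with the same menus and initial state, and with inputs $I$ and $I'$. Let $\sigma=\max_{\tau\le t}\|\sum_{k<\tau}(I(k)-I'(k))\|$. Then

$$\|\Theta(t)-\Theta'(t)\|\le\sigma+\kappa\,(2C+M^2+M\sigma).$$

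*Proof:* Let $g$ be $C$-good at $\Theta(\tau)$, and let $g'$ be $C$-good at $\Theta'(\tau)$. Compare each with the other and add the two inequalities. The payoffs cancel, leaving

$$\langle\Theta(\tau)-\Theta'(\tau),\,g-g'\rangle\le2C.\tag{5}$$

Define $x(\tau)=\Theta(\tau)-\Theta'(\tau)-\sum_{k<\tau}(I(k)-I'(k))$. The step $x(\tau+1)-x(\tau)$ is a convex combination of such differences $g-g'$, so its norm is at most $M$. For $\tau<t$, each of these differences satisfies

$$\langle x(\tau+1),\,g-g'\rangle\le 2C+M\sigma+M^2.$$

Take $B$ to be the right side, and let $\zeta$ be the subgradient of Lemma 1 at $x(\tau+1)$. Then

$$\Phi(x(\tau))\ge\Phi(x(\tau+1))-\langle\zeta,\,x(\tau+1)-x(\tau)\rangle\ge\Phi(x(\tau+1)).$$

Therefore $\|x(t)\|^2\le\Phi(0)\le\kappa^2B^2$. ∎

The same function proves the conjecture of [7], which is stated in continuous time.

**Corollary 1.** Let $f(\theta)=\max_{g\in\mathcal G}[p(g)-\langle\theta,g\rangle]$. For $k=1,2$, suppose

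$$X_k(t)=X_0+\int_0^t\xi_k(\tau)\,d\tau+U_k(t),\qquad \xi_k(\tau)\in-\partial f(X_k(\tau)).$$

Then

$$\|X_1(t)-X_2(t)\|\le(1+\kappa M)\sup_{\tau\le t}\|U_1(\tau)-U_2(\tau)\|.$$

*Proof:* Let $\sigma$ be the supremum, assumed finite, and take any $B>M\sigma$. The function $x=X_1-X_2-U_1+U_2$ is Lipschitz, with $x(0)=0$. By (5) with $C=0$, for almost every $\tau\le t$ its derivative is a convex combination of vectors $a\in\mathcal P$ with $\langle x(\tau),a\rangle\le M\sigma$.

Let $\zeta$ be the subgradient of Lemma 1 at $x(\tau)$. The function $\Phi(x(\cdot))-\langle\zeta,x(\cdot)\rangle$ is minimized at $\tau$. Hence $\frac{d}{d\tau}\Phi(x(\tau))=\langle\zeta,\dot x(\tau)\rangle\le0$ almost everywhere. Since $\Phi\circ x$ is locally Lipschitz, it is nonincreasing, and $\|x(t)\|\le\kappa B$. Now let $B\downarrow M\sigma$. ∎

## IV. Upper Bounds on the Saving

The results of this section allow arbitrary tie-breaking and any admissible choice of actual amounts.

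### A. Finite Rate Sets

**Theorem 2.** Suppose all offered rates lie in a finite set $\mathcal R$. Then any two $C$-additive approximations satisfy $\|\Theta(t)-\Theta'(t)\|_1\le\Gamma$ on every sample path, for all $t$ and $V$. The constant $\Gamma$ depends only on $N,\rho,\mathcal R$, and $C$. In particular, for integer rates,

$$|G(t)|\le(11\rho\sqrt N)^{3N+3}.$$

*Proof:* Let $\mathcal G$ consist of the vectors $\sum_\ell\mu_\ell g_\ell$ whose rates lie in $\mathcal R$ and respect the bound $\rho$. Its diameter is at most $M=2\rho\sqrt D$. Let $\mathcal G_t$ contain the vectors produced by feasible actions in slot $t$. Let $p_t(g)$ be $V$ times the largest total reward of an action producing $g$.

The actual rate vector is a convex combination of the feasible vectors obtained from the chosen action by idling subsets of its short links. By (1), such idling lowers $F$ by at most $D\rho^2$. Thus each policy generates a $(C+D\rho^2)$-run with zero input, and Theorem 1 applies with $\sigma=0$.

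For the two policies of Sec. II-B, take $C=D\rho^2$. With integer rates, Theorem 1 gives

$$\|\Theta(t)-\Theta'(t)\|_1\le\sqrt D\,(6\rho\sqrt D)^D\,8D\rho^2\le(6\rho\sqrt D)^{D+3}.$$

Substituting $D=3N$ completes the proof. ∎

In words, with finitely many rates the quadratic policy cannot change the asymptotic slope of backlog against $V$, or the exponential decay rate of its tail. The same holds for any other additive approximation, such as max-weight with boundedly delayed queue information.

### B. Orthogonal Channels

When $\mathcal U(t)$ and $\mathcal A(t)$ are product sets, both policies decide each link separately. This gives a polynomial bound, and finiteness is not needed. The proof uses an invariant on subsets of queues, a technique from adversarial load balancing [14].

**Theorem 3.** With orthogonal channels, each queue differs by at most $18\rho N$ between the two policies, and

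$$|G(t)|\le9\rho N(3N+1).$$

*Proof:* Let primes refer to max-weight, and let $\Delta=\Theta-\Theta'$, with $\Delta_0=0$. Fix a link from $i$ to $j$, so that $w-w'=\Delta_i-\Delta_j$. Adding the two optimality inequalities for this link gives

$$(w-w')(\mu-\mu')\ge\tfrac12\|g_\ell\|^2(\mu^2-\mu'^2).$$

Hence $\mu>\mu'$ implies $w-w'\ge0$, and $\mu<\mu'$ implies $w-w'\le2\rho$. There are two cases in which the actual rates differ.

i) Suppose $\tilde\mu>\tilde\mu'$. Either $\mu>\mu'$, or the link is short under max-weight. In the latter event, $w'<\rho$ by (1), and $w\ge0$ because $\mu>0$. Thus $w-w'\ge-\rho$.

ii) Suppose $\tilde\mu<\tilde\mu'$. Either $\mu<\mu'$, or similarly $w<\rho$ and $w'\ge0$. Thus $w-w'\le2\rho$.

So $\Delta$ evolves by transfers between nodes, and a positive amount passes from any node $i$ to a node $j$ only if $\Delta_j(t)\le\Delta_i(t)+2\rho$. Each coordinate changes by at most $2\rho$ per slot. Therefore such a transfer implies

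$$\Delta_j(t+1)\le\Delta_i(t+1)+6\rho.\tag{6}$$

Fix $c>6\rho$, and let $h(k)=c\sum_{l=0}^{k-1}(D-l)$. We claim that $\sum_{i\in S}\Delta_i(t)\le h(|S|)$ for every set $S$ of queues. Suppose this first fails at time $t+1$. Let $S$ maximize the excess, and let $k=|S|$. Removing or adding one queue shows that

$$\Delta_j(t+1)\ge c(D-k+1)\quad(j\in S),\qquad \Delta_i(t+1)\le c(D-k)\quad(i\notin S).$$

The second inequality also holds for node $0$. By (6), no transfer entered $S$ in slot $t$. Its sum did not increase, which is a contradiction.

The same argument applies to $-\Delta$. Take $|S|=1$ and $|S|=D$, and let $c\downarrow6\rho$. ∎

## V. Networks with Large Savings

Each example has constant events and channels, and its load lies on the boundary of the capacity region. In Secs. V-A and V-C, ties are resolved by choosing an optimizer whose rate vector is componentwise minimal. Thus max-weight idles transfers and transmissions of nonpositive weight, and the quadratic policy rounds half-differences down.

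The first two examples have $n$ *sources* and $n$ *relays*, so $N=2n$, and data moves in whole units. A source has no uplink and has $s^{(q)\max}=0$. In every slot it has one nonblank format, $(d,r)=(1,1)$. A relay has no events and has $s^{(j)\max}=0$. Write $K_i,J_i$ for the queues of source $i$, and $Q_i$ for the uplink queue of relay $i$. All other queues stay empty. The quadratic policy admits a report when $K_i<V-\frac12$, and max-weight admits one when $K_i<V$.

### A. Orthogonal Channels

Fix an integer $\rho\ge3$. Source $i$ has $s^{(j)\max}=\rho$, a *direct* link to relay $i$, and a *cross* link to relay $i+1$ if $i<n$. These links and all uplinks have rate set $\{0,1\}$. Relays have $s^{(q)\max}=1$.

**Theorem 4.** Let $L=\lceil\log_2\rho\rceil$ and $n\ge L$. For all sufficiently large $V$, both policies admit every report, and for all sufficiently large $t$,

$$G(t)\ge\tfrac32\rho(n-L)^2-3n^2-10n.$$

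*Proof:* 1) *Quadratic policy.* For $V\ge2n+6$, we show by induction on $t$ that

$$Q_i\le2i,\qquad 0\le K_i-J_i\le4,\qquad K_i+J_i\le4i+7.\tag{7}$$

These imply $J_i\le2i+3$ and $K_i\le2i+5$, so every report is admitted. A relay link is used exactly when its weight is at least $2$.

The internal transfer is $\lfloor(K_i-J_i)/2\rfloor$. The next value of $K_i-J_i$ is therefore its current parity, plus one, plus the number of units sent. This lies in $[1,4]$.

The sum $K_i+J_i$ increases, by one, only if nothing is sent. In that event $J_i\le Q_i+1\le2i+1$, so $K_i+J_i\le4i+6$ before the increase.

If $Q_i=0$, its next value is at most $2$. Otherwise it is served, and it can increase only by one and only when its incoming cross link is used. This requires $Q_i\le J_{i-1}-2\le2i-1$.

Thus (7) holds, and the total backlog is at most $3n^2+10n$.

2) *Max-weight.* By Theorem 3, its queues are bounded independently of $V$. It therefore admits every report when $V$ is large.

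For each $k$, the total backlog of sources and relays with index at least $k$ is nondecreasing. It increases whenever one of their uplinks delivers nothing, or the cross link into relay $k$ carries data. Being a bounded integer, it is eventually constant. Thereafter every uplink delivers one unit per slot and no cross link carries data.

Then $K_i+J_i$ is nondecreasing, so it too becomes constant, and every direct link carries one unit per slot. From this time on, $Q_i\ge1$ is constant and $J_i\ge Q_i+1\ge2$. No relay link is short, so an unused cross link implies $J_i\le Q_{i+1}$.

Since $K_i$ is bounded, some later slot has $K_i>J_i$. In that slot $J_i$ rises by $\min[K_i,\rho]-1$. Hence

$$Q_{i+1}\ge Q_i+\min[Q_i,\rho]\quad(i<n),\qquad K_i+J_i\ge2Q_i .$$

It follows that $Q_i\ge\rho(i-L)$ for $i>L$. The total backlog is at least $3\sum_iQ_i\ge\frac32\rho(n-L)^2$. ∎

### B. Interfering Channels

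We use a theorem on threshold gates, due to Håstad [15] for powers of two and to Alon and Vu [16] in general. For every $m$, there is $c\in\mathbb R^m$ with $\langle c,x\rangle\ne0$ on $\{-1,1\}^m$ and the following property. Every integer vector $q$ for which $\langle q,x\rangle$ has the same sign as $\langle c,x\rangle$ throughout this cube satisfies

$$\|q\|_\infty\ge H_m,\qquad H_m=m^{(1/2-o(1))m}.$$

After sign changes and a small perturbation, assume $c_i>0$. Let $n=m+1$, and append a coordinate $c_n$ with $0<c_n<\min_x|\sum_{i\le m}c_ix_i|$. Perturb again so that $c_1,\dots,c_n$ are linearly independent over the rationals.

Source $i$ has $s^{(j)\max}=1$ and a single link, to relay $i$, with rate set $\{0,1\}$. Relays have $s^{(q)\max}=2$, so $\rho=3$. Their uplinks share one budget:

$$\mathcal U=\{u\in\{0,1,2\}^n:\ \langle c,u\rangle\le\langle c,\mathbf 1\rangle\}.$$

**Theorem 5.** The following hold under any tie-breaking.

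(a) For $V\ge6$, the quadratic policy admits every report, with total backlog at most $9n$.

(b) Whenever max-weight attains the optimal time-average reward $n$, its total backlog is at least $H_{n-1}=N^{(1/4-o(1))N}$ on a set of slots of density one. It attains this reward for all sufficiently large $V$.

*Proof:* (a) The quadratic policy chooses the point of $\mathcal U$ nearest to $Q$. If $Q\in\{0,1\}^n$, this point is $Q$ itself, so $Q$ stays in $\{0,1\}^n$. A unit link of weight at least $2$ is always used. Hence $J_i\le3$, and then $K_i\le5$. Every report is admitted.

(b) Consider a slot with $\tilde u=\mathbf 1$. Relayed data arrives after uplink service, so $Q_n\ge1$. The budget forces $u=\mathbf 1$.

If $x\in\{-1,1\}^m$ has $\sum_{i\le m}c_ix_i<0$, then $\mathbf 1+(x,1)\in\mathcal U$. Optimality of $\mathbf 1$ gives

$$\textstyle\sum_{i\le m}Q_ix_i\le-Q_n<0.$$

Replacing $x$ by $-x$ handles the other sign. Thus $(Q_1,\dots,Q_m)$ realizes the threshold gate, and the backlog in this slot is at least $H_m$.

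By rational independence, there is $\delta>0$ such that every other slot has $\langle c,\tilde u\rangle\le\langle c,\mathbf 1\rangle-\delta$. The queues are bounded, since $K_i\le V+1$, $J_i\le V+2$, and $Q_i\le V+3$. Optimal reward therefore forces the time average of $\langle c,\tilde u\rangle$ to converge to $\langle c,\mathbf 1\rangle$. So the other slots have density zero.

Finally, (a) and Theorem 2 bound the max-weight queues independently of $V$. It thus admits every report when $V$ is large. ∎

Theorems 2 and 5 show that the worst-case saving for integer rates is $N^{\Theta(N)}$, for each fixed $\rho\ge3$.

### C. A Curved Rate Region

Systems with infinitely many drift directions can have unbounded sensitivity [9]. The next example shows that finiteness is also needed in Theorem 2.

There are two devices and no relaying. Let $\lambda=(3,4)$. Device $i$ has $s^{(q)\max}=5$, $s^{(j)\max}=0$, and one nonblank format $(d,r)=(\lambda_i,\lambda_i)$ in every slot. The uplink set is $\mathcal U=\{u\in\mathbb R^2_+:\|u\|\le5\}$.

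**Theorem 6.** For $V\ge16$, the quadratic policy admits every report with total backlog at most $30$. Under max-weight, the total backlog is at least $(3V-25)/4$ for all sufficiently large $t$.

*Proof:* 1) *Quadratic policy.* Suppose the queues are integers with $Q_i\le\lambda_i$ and $K_i-Q_i\le2\lambda_i+1$. Then $K_i<V-\lambda_i/2$, so the report is admitted. Also $u=Q$, and the transfer is $s_i=\lfloor(K_i-Q_i)^+/2\rfloor\le\lambda_i$. Hence $Q_i(t+1)=s_i$ and

$$K_i(t+1)-Q_i(t+1)=K_i-2s_i+\lambda_i\le Q_i+1+\lambda_i\le2\lambda_i+1.$$

By induction, the total backlog is at most $\sum_i(4\lambda_i+1)=30$.

2) *Max-weight.* Let $Y=\langle\lambda,K+Q\rangle$. When $Y<3V$, both reports are admitted and

$$Y(t+1)-Y(t)=25-\langle\lambda,\tilde u(t)\rangle\ge0.$$

In any slot, $Y$ falls by at most $25$. Once it reaches $3V$, it therefore stays at least $3V-25$, which proves the claim.

Suppose instead that $Y<3V$ forever. Then $Y$ converges, so $\langle\lambda,\tilde u\rangle\to25$. Since $0\le\tilde u\le u$ and $\|u\|\le5$, both $\tilde u$ and $u$ converge to $\lambda$.

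For large $t$ we then have $Q\ne0$ and $u=5Q/\|Q\|$. Since $Q$ is bounded, $4Q_1-3Q_2\to0$. The queue update gives $4\tilde s_1-3\tilde s_2\to0$. The transfers are integers in $[0,5]$, so eventually $\tilde s\in\{0,\lambda\}$. Since $K$ is bounded, eventually $\tilde s=\lambda$.

A positive transfer requires $K_i>Q_i$ and equals $\min[K_i,5]$. Hence eventually $K=\lambda$ and $Q_i<\lambda_i$, which gives $Y<50$. However, $K(2)=Q(2)=\lambda$, so $Y(2)=50$. This contradicts the monotonicity of $Y$. ∎

## VI. Linear Programs

### A. Algorithm

Consider the program

$$\text{maximize } \langle c,x\rangle\quad\text{subject to}\quad Ax\le b,\quad 0\le x\le x^{\max},\tag{8}$$

where the columns $a_i$ of $A$ are nonzero. Both policies start at $Z(0)=0$ and update $Z(t+1)=[Z(t)+Ax(t)-b]^+$. Max-weight maximizes $\langle Vc-A^{\mathsf T}Z(t),x\rangle$ over the box. The quadratic policy sets $x_i(t)$ to

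$$\frac{Vc_i-\langle a_i,Z(t)\rangle}{\|a_i\|^2}$$

clipped to $[0,x_i^{\max}]$. Let $\bar x(t)=\frac1t\sum_{\tau<t}x(\tau)$.

The bounds in [1], [17] leave an objective error of $O(1/V)$. This term remains in [18], which obtains faster convergence under a unique multiplier. An $O(1/t)$ rate is known for a different algorithm [19]. The next theorem shows that the two original policies have no limiting error once $V$ is large. It resembles exact regularization of linear programs [20], but the iterates here need not converge.

### B. Convergence Analysis

**Theorem 7.** There is a constant $V_0$, depending only on $A$, $c$, and $x^{\max}$, with the following property. For every $V>V_0$ and every $b$ for which (8) is feasible, both policies satisfy

$$\operatorname{dist}(\bar x(t),\mathcal X^*)=O(1/t),$$

where $\mathcal X^*$ is the optimal set. The implied constant may depend on the program and on $V$.

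*Proof:* Let $\beta_j=\sum_i|A_{ji}|x_i^{\max}$. Feasibility gives $b_j\ge-\beta_j$. Replacing $b_j$ by $\min[b_j,\beta_j]$ changes neither the feasible set nor the iterates, so assume $|b_j|\le\beta_j$.

Introduce slacks $s_j\in[0,2\beta_j]$, and let $\xi=(x,s)$ range over the resulting box $\Xi$. Put $\hat A=[A\ \ I]$, with columns $\hat a_i$, and $\hat c=(c,0)$. With $s(t)=[b-Ax(t)-Z(t)]^+$, the update becomes

$$Z(t+1)=Z(t)+\hat A\xi(t)-b.\tag{9}$$

Let $\gamma_i(z)=V\hat c_i-\langle\hat a_i,z\rangle$. For any $L$ at least as large as all $\|a_i\|^2x_i^{\max}$ and all $2\beta_j$, both policies satisfy

$$\xi_i(t)=\xi_i^{\max}\ \text{ if }\gamma_i(Z(t))>L,\qquad \xi_i(t)=0\ \text{ if }\gamma_i(Z(t))<-L.\tag{10}$$

Use the menu of vectors $\hat A\xi$, over vertices $\xi$ of $\Xi$, each with the largest corresponding payoff $V\langle\hat c,\xi\rangle$. A point satisfying (10) is a convex combination of vertices satisfying (10). Thus (9) and (10) describe a $C$-run with input $-b$ and $C=L\sum_i\xi_i^{\max}$.

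The dual function $f(z)=\langle z,b\rangle+\max_{\xi\in\Xi}\sum_i\gamma_i(z)\xi_i$ has a minimizer by linear programming duality. Hence the proximal sequence

$$z(0)=0,\qquad z(t+1)=\arg\min_z\{f(z)+\tfrac12\|z-z(t)\|^2\}$$

converges to a minimizer $z^*$ [21]. It obeys (9), with $\xi$ a maximizer at $z(t+1)$. Its steps are bounded in terms of $A$ and $x^{\max}$, so it also obeys (10) after $L$ is enlarged. Theorem 1 now gives

$$\|Z(t)-z^*\|\le R\quad\text{for all sufficiently large }t,$$

where $R$ depends only on $A$ and $x^{\max}$.

Let $L'=L+R\max_i\|\hat a_i\|$. Partition the indices into $I_+$, $I_-$, and $I_0$, according as $\gamma_i(z^*)$ is above $L'$, below $-L'$, or in $[-L',L']$. By (10), all late iterates lie in the face

$$\mathcal F=\{\xi\in\Xi:\ \xi_i=\xi_i^{\max}\text{ on }I_+,\ \ \xi_i=0\text{ on }I_-\}.$$

Consider the linear system in $y$ that requires $\hat c_i-\langle\hat a_i,y\rangle$ to be nonnegative on $I_+$, nonpositive on $I_-$, and zero on $I_0$. The point $z^*/V$ violates each condition by at most $L'/V$.

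For an infeasible linear system, the least possible maximum violation is positive, because it is the attained value of a linear program. There are finitely many partitions, so these positive values are at least some $\varepsilon_0(A,c)>0$. For $V>V_0=L'/\varepsilon_0$, our system therefore has a solution $y$.

Every point of $\mathcal F$ then maximizes $\langle\hat c-\hat A^{\mathsf T}y,\xi\rangle$ over $\Xi$. Hence every point of $\mathcal F\cap\{\hat A\xi=b\}$ is optimal.

The average $\bar\xi(t)$ is within $O(1/t)$ of $\mathcal F$, and (9) gives $\hat A\bar\xi(t)-b=Z(t)/t=O(1/t)$. By compactness, the intersection is nonempty. Hoffman's bound [22] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Applying it completes the proof. ∎

## VII. Conclusion

We compared the quadratic and max-weight policies on common sample paths. With finitely many rates, the saving observed in [1] is always bounded independently of $V$. Its worst case is quadratic in the number of devices for orthogonal channels and superexponential under interference. A curved rate region can make it linear in $V$. The comparison technique also gives strong bounded sensitivity of polyhedral subgradient flows, and exact solutions of linear programs at finite $V$. The constant in the exponent of $N^{\Theta(N)}$ lies between $1/4$ and $3$ and is not determined here.
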